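\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{cov}}
\begin{document}

\begin{center}
{\bf \Large Rigidity of rank tests and asymptotically optimal identification of the market graph in elliptical copula networks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract:}
The sign procedure for market graph identification has an exactly distribution-free risk, provided that the centres of the stock returns are known. We study what can be achieved exactly when the returns have an elliptical copula with unknown generator and unknown continuous margins. The main result is a rigidity theorem. If a bivariate rank statistic has the same expectation under all normal scale mixtures with a given nonzero correlation, then it has this expectation under every exchangeable, centrally symmetric law with continuous margins and the same Kendall's tau. Two asymptotic optimality theorems for exactly unbiased procedures follow. First, for a nonzero correlation threshold and a nondegenerate Kendall statistic, no procedure built from pairwise rank tests improves on the efficiency of Kendall's tau. Second, suppose that the probability of including an edge must depend on the weight of that edge alone. Then the best procedure needs $4\sqrt{\bar p}/(1+\sqrt{\bar p})$ times as many observations as the sign procedure with known centres, where $\bar p=\max(p_0,1-p_0)$ and $p_0$ is the sign similarity threshold. Both bounds are attained by randomized procedures that remain exact for all distributions with continuous margins, with edges weighted by the probability of concordance.

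\section{Introduction}

A market network has the stocks as its nodes and a measure of similarity between stocks as its edge weights. The {\it market graph} \cite{BBP} keeps the edges whose weight exceeds a threshold. The weights have to be estimated, so the reliability of the graph is a question of multiple decision theory \cite{Lehmann}.

Kalyagin, Koldanov and Pardalos \cite{KKP} studied this question in the sign similarity network. Assuming known expectations, they showed that counting sign coincidences is optimal among unbiased procedures whose edge tests use the signs of the two stocks. With randomization at the critical value, their procedure has two properties at every sample size. It is unbiased, and the probability that it includes an edge depends on nothing but the weight of the edge. Distribution-free properties of sign procedures for elliptical laws were developed further in \cite{KKK}.

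In practice the centres are unknown. One can centre at the sample medians \cite{Blomqvist}, use signs and ranks of estimated residuals \cite{HOP}, or use Kendall's tau, the usual estimator for elliptical copulas \cite{LMS,WZ}. The standard tests of these kinds have their nominal level only in the limit. One can also take differences of disjoint pairs of observations. This keeps both exact properties and loses half of the sample. It is natural to ask for the best exact procedure.

We answer this question for elliptical copulas with unknown generator and margins. The key fact is Theorem \ref{rigid}: at a nonzero correlation, an exact rank test cannot exploit ellipticity beyond two reflection symmetries and the value of Kendall's tau. The least favourable distributions may therefore be chosen far outside the elliptical model. This gives two sharp bounds as the sample size grows.
\begin{itemize}
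\item Among unbiased procedures built from pairwise rank tests, the least risk is that of Kendall's tau, at every generator for which Kendall's statistic is nondegenerate (Theorem \ref{kendall}). Here the threshold $p_0$ differs from $1/2$.
\item Among unbiased procedures with distribution-free edge probabilities, based on ranks or not, the least risk is that of the sign procedure with the sample size divided by an explicit factor $\kappa(p_0)\in[4(\sqrt2-1),2)$ (Theorem \ref{free}). The lower bound has an exact form for every sample size.
\end{itemize}
The second result is a positive counterpart of Dantzig's theorem \cite{Dantzig} that no nontrivial test of a normal mean has power free of the variance. It comes with an estimator of Kendall's tau whose entire law depends on tau alone. The worst-case variance of Kendall's statistic, which determines $\kappa$, has been studied since Daniels and Kendall \cite{DK}; see also \cite{KH}. We obtain it from a theorem of Ahlswede and Katona \cite{AK}.

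Several tools are borrowed. The proof of rigidity uses the Schl\"afli--Plackett formula \cite{Plackett}, Aomoto's view of orthant probabilities as iterated integrals \cite{Aomoto,Chen}, and the degree filtration of Varchenko and Gelfand \cite{VG}. Reduction to ranks by Ramsey's theorem is known from \cite{MSM}. Exact and asymptotically efficient tests of a bounded mean have been obtained by betting \cite{MR,LOOT}. Proposition \ref{hedge} is a routine adaptation of that idea, included for completeness.

The paper is organized as follows. Section \ref{problem} states the problem and Section \ref{framework} defines optimality. Section \ref{procedures} constructs two procedures. Section \ref{rigidity} proves the rigidity theorem, and Section \ref{optimality} deduces the optimality of both procedures. Section \ref{comparison} compares them with the sign procedure, and Section \ref{conclusions} concludes.

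\section{Market graph identification problem}\label{problem}

Let $\mathcal P$ be the class of laws of $X=(X_1,\ldots,X_N)$ with continuous margins, and let $X'$ be an independent copy of $X$. The weight of edge $(i,j)$ is the probability of concordance
$$
p^{i,j}=P\big((X_i-X_i')(X_j-X_j')>0\big),
$$
so that Kendall's tau is $2p^{i,j}-1$. For a threshold $p_0\in(0,1)$, the {\it reference market graph} consists of the edges with $p^{i,j}>p_0$. It has to be identified from $n$ independent observations of $X$.

The {\it elliptical copula model} $\mathcal E\subset\mathcal P$ consists of the laws of $(g_1(Y_1),\ldots,g_N(Y_N))$. Here the $g_i$ are strictly increasing, and $Y$ is elliptical with centre $0$, no atom at $0$, and a nonsingular scatter matrix $(\rho_{i,j})$ with unit diagonal. In this model \cite{LMS}
$$
p^{i,j}=\frac12+\frac1\pi\arcsin\rho_{i,j}=P\big((X_i-g_i(0))(X_j-g_j(0))>0\big).
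$$
Thus on $\mathcal E$ our network is the sign similarity network of \cite{KKP}, with unknown centres $g_i(0)$. By a {\it normal scale mixture} we mean a normal vector with mean $0$ and covariance matrix $(\rho_{i,j})$, multiplied by an independent positive scalar that takes finitely many values.

Put
$$
\psi_{i,j}(x)=P\big((x_i-X_i)(x_j-X_j)>0\big),\qquad \sigma_{i,j}^2=4\Var\psi_{i,j}(X).
$$
Then $\sigma_{i,j}^2/n$ is the asymptotic variance of the proportion of concordant pairs \cite{Hoeffding}. When one edge is considered we drop the indices.

A bivariate law is called {\it symmetric} if it has continuous margins and is invariant under $(x,y)\mapsto(-x,-y)$ and $(x,y)\mapsto(y,x)$. The law of $(Y_i,Y_j)$ is symmetric. So is the following law $P_\theta$. With probability $\theta$ take the {\it inner} point $(\xi,\xi)$, with $\xi$ uniform on $[-1,1]$. Otherwise take $(\xi,-\xi)$, with $\xi$ uniform on $[-2,-1]\cup[1,2]$. Two points are concordant exactly when both are inner, so
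\begin{equation}\label{clique}
p(P_\theta)=\theta^2 .
\end{equation}
Changing the sign of the second coordinate gives a symmetric law with $p=1-\theta^2$. In both families the number of inner points is sufficient for $\theta$ and has the binomial law $\mathrm{Bin}(n,\theta)$.

\section{Multiple decision framework and concept of optimality}\label{framework}

A procedure $\delta$ assigns a graph to the sample, possibly at random. Let $\varphi_{i,j}$ be the conditional probability, given the sample, that it includes edge $(i,j)$. We call $\varphi_{i,j}$ an {\it edge test} and $\beta_{i,j}(P)=E_P\varphi_{i,j}$ its power.

False inclusion of the edge costs $a_{i,j}>0$ and false exclusion costs $b_{i,j}>0$. The loss $w(S,Q)$ from choosing the graph $Q$ when $S$ is true is the sum of these costs over $i<j$. Hence
\begin{equation}\label{risk}
Risk(P,\delta)=\sum_{i<j:\ p^{i,j}\le p_0}a_{i,j}\beta_{i,j}(P)+\sum_{i<j:\ p^{i,j}>p_0}b_{i,j}\big(1-\beta_{i,j}(P)\big).
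\end{equation}
As in \cite{KKP}, $\delta$ is {\it $w$-unbiased} on a model if $E_Pw(S,\delta)\le E_Pw(S',\delta)$ for every $P$ in the model, its reference graph $S$, and every graph $S'$. Changing one edge at a time shows that this is equivalent to
\begin{equation}\label{unbiased}
\beta_{i,j}\le\alpha_{i,j}\ \mbox{ if }p^{i,j}\le p_0,\qquad
\beta_{i,j}\ge\alpha_{i,j}\ \mbox{ if }p^{i,j}>p_0,
\end{equation}
where $\alpha_{i,j}=b_{i,j}/(a_{i,j}+b_{i,j})$.

We consider two classes of procedures that are $w$-unbiased on $\mathcal E$.
\begin{itemize}
\item The class $\mathcal R_n$: each $\varphi_{i,j}$ depends only on the ranks of the observations of stock $i$ and of stock $j$.
\item The class $\mathcal D_n$: on $\mathcal E$, each $\beta_{i,j}$ is a function of $p^{i,j}$ alone. The edge tests may use the whole sample in any way.
\end{itemize}
A sequence of procedures is {\it asymptotically optimal} in a class if its risk exceeds the infimum over the class by $o(1)$, uniformly over a stated set of laws. The number $N$, the losses and $p_0$ are fixed. The requirement has force when some weights lie within $O(n^{-1/2})$ of the threshold.

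Let $\Phi$ be the standard normal distribution function and $z_{i,j}=\Phi^{-1}(1-\alpha_{i,j})$. For positive numbers $s_{i,j}$, denote by $L_n(P;s)$ the expression (\ref{risk}) with $\beta_{i,j}$ replaced by
\begin{equation}\label{normalpower}
\Phi\big(\sqrt n\,(p^{i,j}-p_0)/s_{i,j}-z_{i,j}\big).
\end{equation}
Finally, with $\bar p=\max(p,1-p)$, put
$$
\kappa(p)=\frac{4\sqrt{\bar p}}{1+\sqrt{\bar p}},\qquad
V(p)=\kappa(p)\,p(1-p)=4\max_{q\in\{p,1-p\}}\big(q^{3/2}-q^2\big).
$$

\section{Multiple decision procedures based on exact edge tests}\label{procedures}

Fix an edge and split the sample into groups of $m$ observations. The {\it concordance graph} of a group joins its concordant pairs. Let $U_k$ be the probability that $k$ disjoint pairs, chosen uniformly from the group, are all concordant. It is a function of the ranks, and $EU_k=p^k$ for every $P\in\mathcal P$ when $2k\le m$.

\subsection*{The procedure $\delta^V$}

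By the central limit theorem, the law of a sample mean depends asymptotically on two moments only. The next lemma makes this exact by a small perturbation. Let
$$
\phi_0(x)=\frac{1-\cos x}{2\pi x^2}+\frac{1+\cos x}{2\pi(x-\pi)^2}.
$$
This is the average of two Fej\'er densities. Its characteristic function $\hat\phi_0$ vanishes outside $[-1,1]$, and $(1+x^2)\phi_0(x)$ lies between two positive constants.

\begin{lem}\label{twomoments}
Let $c,\eta>0$. For all large $B$ there is a randomized statistic $W=B^{-1/2}\sum_{l}y_l+\eta\xi$ of $y\in[-c,c]^B$ with the following properties. Given $y$, the density of $\xi$ lies between $\phi_0/2$ and $2\phi_0$. If the $y_l$ are i.i.d., the law of $W$ depends only on $Ey_1$ and $Ey_1^2$.
\end{lem}

\noindent
{\bf Proof.} By rescaling assume $\eta=1$. Put
$$
R(s)=\prod_{l=1}^Be^{-isy_l/\sqrt B}\Big(1+\frac{isy_l}{\sqrt B}-\frac{s^2y_l^2}{2B}\Big).
$$
On the complex disc $|s|\le3$ each factor is $1+O(B^{-3/2})$, uniformly in $y$. So $R-1$ and its first two derivatives are $O(B^{-1/2})$ on $[-2,2]$.

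Let $\chi$ be smooth, even, supported in $[-2,2]$ and equal to 1 on $[-1,1]$. Define $\nu$ by $\int e^{isx}\nu(x)dx=\chi(s)(R(s)-1)$. The function $\nu$ is real and has integral zero. Two integrations by parts give $|\nu(x)|\le CB^{-1/2}/(1+x^2)$. Consequently $|\phi_0*\nu|\le\phi_0/2$ for large $B$.

Give $\xi$ the density $\phi_0+\phi_0*\nu$, whose characteristic function is $\hat\phi_0R$. Then
$$
Ee^{isW}=\hat\phi_0(s)\Big(1+\frac{is\,Ey_1}{\sqrt B}-\frac{s^2Ey_1^2}{2B}\Big)^B.\qquad\Box
$$

\begin{prop}\label{estimator}
There are randomized rank statistics $\hat p_n$ whose law, for every $P\in\mathcal P$, depends on $p$ only, and such that the L\'evy distance between the law of $\sqrt n(\hat p_n-p)$ and $N(0,V(p))$ tends to zero uniformly in $p\in[0,1]$. There are also rank tests $\varphi^V_n$ which satisfy (\ref{unbiased}) on $\mathcal P$, have power depending on $p$ only, and have power uniformly within $o(1)$ of (\ref{normalpower}) with $s^2=V(p_0)$.
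\end{prop}

\noindent
{\bf Proof.} Let the concordance graph of a group have $e$ edges and degrees $d_1,\ldots,d_m$. Let $s_m^2$ be the empirical variance of the numbers $d_t/(m-1)$. There are $e^2+e-\sum d_t^2$ ordered pairs of disjoint edges, which gives
$$
U_1^2-U_2=\frac{4(m-1)s_m^2-2U_1(1-U_1)}{(m-2)(m-3)}.
$$
A graph is quasi-complete if it consists of a clique, one vertex joined to part of the clique, and isolated vertices. The theorem of Ahlswede and Katona \cite{AK} says that, for given $m$ and $e$, the sum $\sum d_t^2$ is maximized by a quasi-complete graph or by the complement of one. A quasi-complete graph has $s_m^2=U_1^{3/2}-U_1^2+O(1/m)$, and complementation preserves $s_m^2$. Therefore, uniformly over all graphs,
\begin{equation}\label{AKbound}
m(U_1^2-U_2)\le V(U_1)+O(1/m).
\end{equation}

Fix $\varepsilon>0$ and a polynomial $v(p)=\sum v_kp^k$ with $V+\varepsilon\le v\le V+2\varepsilon$ on $[0,1]$. Since $k$ independent random pairs are disjoint with probability $1-O(k^2/m)$, we have $U_k=U_1^k+O(k^2/m)$. By (\ref{AKbound}) we can fix $m$ so large that
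$$
J=\sum_kv_kU_k-m(U_1^2-U_2)\ge0
$$
for every graph. From each of the $B=\lfloor n/m\rfloor$ groups form $y=U_1\pm\sqrt{J/m}$, with an independent fair sign. These variables are bounded and i.i.d., and for every $P$
$$
Ey=p,\qquad Ey^2=p^2+v(p)/m .
$$
Apply Lemma \ref{twomoments} with $\eta=\varepsilon/\sqrt m$ and put $\hat p_n=W/\sqrt B$. Its law has a positive density and depends on $p$ only. Moreover $\sqrt n(\hat p_n-p)=\sqrt n(\bar y-p)+\varepsilon(1+o(1))\xi$. By the Berry--Esseen theorem the first term is asymptotically $N(0,v(p))$, uniformly in $P$. The density of $\xi$ is at most $2\phi_0$. Letting $\varepsilon$ tend to zero sufficiently slowly with $n$ proves the first assertion.

Let $\varphi_n^V$ include the edge when $\hat p_n>c_n$, where $c_n$ gives power $\alpha$ at $p_0$. Then $\sqrt n(c_n-p_0)\to z\sqrt{V(p_0)}$, and the uniform approximation of the power $\beta_n(p)$ follows.

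It remains to check (\ref{unbiased}). By (\ref{clique}), $\beta_n(\theta^2)$ is the power of a test based on a $\mathrm{Bin}(n,\theta)$ variable. Its first two derivatives in $\theta$ are thus $O(\sqrt n)$ and $O(n)$ near $\sqrt{p_0}$. So the functions $h\mapsto\beta_n(p_0+h/\sqrt n)$ have uniformly bounded second derivatives on $[-1,1]$, and they converge there together with their first derivatives. For large $n$ they are increasing on $[-1,1]$. For $|h|>1$ and large $n$, (\ref{unbiased}) follows from the uniform approximation. For the finitely many remaining $n$ use the constant test $\alpha$. $\Box$

\medskip
We denote by $\delta^V$ the procedure with edge tests $\varphi_n^V$.

\subsection*{The procedure $\delta^K$}

\begin{prop}\label{hedge}
There are rank tests $\varphi^K_n$ which satisfy (\ref{unbiased}) on $\mathcal P$ and whose power is within $o(1)$ of (\ref{normalpower}) with $s=\sigma$. For every $\varepsilon>0$ the approximation is uniform over the laws with $\sigma\ge\varepsilon$.
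\end{prop}

\noindent
{\bf Proof.} Fix a small $\varepsilon$ and $m\ge\varepsilon^{-3}$, and let $\zeta$ be standard normal. Smoothing a step function and shrinking it towards $\alpha$, choose a smooth nondecreasing $g$ with values in $(0,1)$ and compactly supported derivative, such that $Eg(\zeta)=\alpha$ and $|Eg(\zeta+\mu)-\Phi(\mu-z)|\le\varepsilon$ for all $\mu$. The function $u(q,s)=Eg(s+\sqrt{1-q}\,\zeta)$ has bounded derivatives on $[0,1]\times\mathbb R$, and $u_q+u_{ss}/2=0$, $u_s\ge0$.

Use $B\sim n/m$ main groups and $\lceil\sqrt B\rceil$ pilot groups, and put $y=U_1-p_0$ in each. Let $\hat s^2$ be the larger of $\varepsilon^2/m$ and the pilot mean of $y^2$. For the main groups put $\xi_l=y_l/(\hat s\sqrt B)$, so that $|\xi_l|\le\eta=\sqrt{m/B}/\varepsilon$. Let $S_l$ and $q_l$ be the partial sums of $\xi_l$ and $\xi_l^2$. Let $l^*$ be the first $l$ with $q_l>1-\eta^2$, or $B$ if there is none. Define
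$$
\varphi_n^K=\alpha+\sum_{l\le l^*}u_s(q_{l-1},S_{l-1})\,\xi_l .
$$
By Taylor's formula, $\varphi_n^K=u(q_{l^*},S_{l^*})+O(\eta)$ for every sample. Hence $\varphi_n^K\in[0,1]$ for large $n$. The coefficient of $y_l$ is nonnegative and independent of $y_l$, and $Ey_l=p-p_0$. This gives (\ref{unbiased}).

Take a sequence of laws with $\sigma\ge\varepsilon$ and $\sqrt B(p-p_0)/\sqrt{\Var U_1}\to\mu\in[-\infty,\infty]$. Hoeffding's variance formula \cite{Hoeffding} gives $\sigma^2\le m\Var U_1\le\sigma^2+1/m\le(1+\varepsilon)\sigma^2$. By the law of large numbers, $\hat s^2/Ey^2$, $q_{l^*}$ and $l^*/B$ tend to 1 in probability. By the central limit theorem and Kolmogorov's inequality, $S_{l^*}$ tends in law to $\zeta+\mu$. So the power is asymptotically within $O(\varepsilon)$ of (\ref{normalpower}), uniformly. Let $\varepsilon$ tend to zero sufficiently slowly, and use the constant test for small $n$. $\Box$

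\medskip
We denote by $\delta^K$ the procedure with edge tests $\varphi_n^K$.

\section{Rigidity of rank tests}\label{rigidity}

\begin{teo}\label{rigid}
Let $0<|\rho|<1$, and let $f$ be a function of the ranks of an i.i.d.\ bivariate sample of size $n$. Suppose that $Ef=c$ under every normal scale mixture with correlation $\rho$. Then $Ef=c$ under every symmetric law with $p=\frac12+\frac1\pi\arcsin\rho$.
\end{teo}

The condition $\rho\ne0$ is necessary. The statistic $\operatorname{sgn}(x_1-x_2)\operatorname{sgn}(y_1-y_3)$ has mean zero under all elliptical laws with $\rho=0$. Under $P_\theta$ its mean is $(2\theta^3-1)/3$, which is not zero at $\theta^2=1/2$.

\medskip
\noindent
{\bf Proof.} Changing the sign of the second coordinate if necessary, assume $\rho>0$. Write the sample as $(x_t,y_t)$, and call $t=1,\ldots,n$ the {\it labels}. Average $f$ over all relabellings. For a mixture of $n$ scales with weights $\pi_1,\ldots,\pi_n$, the expectation of $f-c$ is a homogeneous polynomial in the weights, and it vanishes. Its coefficient of $\pi_1\cdots\pi_n$ shows that
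\begin{equation}\label{const}
E_\lambda f=c\quad\mbox{for all }\lambda\in(0,\infty)^n,
\end{equation}
where under $E_\lambda$ the sample has density proportional to $e^{-M/2}$, with
$$
M=\sum_t\lambda_t(x_t^2+y_t^2-2\rho x_ty_t).
$$
We proceed in six steps. The first three remove from $f$ the terms whose expectation is fixed by symmetry or by $p$, and select a nonzero iterated jump of what remains. The last three show that such a jump contradicts (\ref{const}).

\medskip
\noindent
{\it Step 1. Flats and jumps.} A {\it flat} $F$ is a pair of partitions of the labels. It represents the subspace on which $x_t$ is constant on each class of the first partition and $y_t$ on each class of the second. The classes are the {\it vertices} of $F$. Each lies on the $x$-side or the $y$-side and carries a coordinate $z_u$.

A label joins the two vertices that contain it, so $F$ is a bipartite multigraph. We identify its connected components with their sets of labels. A component is {\it full} if it has just two vertices. A {\it merge} unites two vertices of the same side. The flat whose vertices are all singletons is $F_0$.

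An {\it order function} on $F$ is a function, defined off ties, of the orderings of the coordinates on the two sides. It is a polynomial in the signs $s_{uv}=\operatorname{sgn}(z_u-z_v)$, with $u,v$ on the same side. Its {\it degree} is the least degree of such a polynomial. Its {\it jump}
$$
\Delta_{u,v}g=\tfrac12\big(g|_{z_u=z_v+0}-g|_{z_u=z_v-0}\big)
$$
is an order function on the merged flat. On a squarefree monomial, $\Delta_{u,v}$ removes the factor $s_{uv}$ and identifies $u$ with $v$; it gives zero if that factor is absent. Thus jumps lower the degree. Jumps on disjoint pairs commute. Writing out the six orderings of three vertices gives
\begin{equation}\label{jacobi}
\Delta_{u\cup v,v'}\Delta_{u,v}+\Delta_{v\cup v',u}\Delta_{v,v'}+\Delta_{v'\cup u,v}\Delta_{v',u}=0 .
\end{equation}

Let $g$ have degree $r\ge1$ on $F_0$. A {\it path} is a sequence of $r$ merges starting at $F_0$. It is {\it live} if the corresponding iterated jump of $g$, which is a number, is not zero. A {\it forest monomial} is a product of signs over the edges of a forest, and its trees define a flat. A forest monomial with at most $r$ factors has zero jump along a path, unless it has $r$ factors and the path ends at its flat. We need two facts.

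\smallskip
(A) {\it The function $g$ is a combination of forest monomials with at most $r$ factors, and it has a live path.}

Indeed, $s_{uv}^2=1$ and $s_{uv}s_{uv'}=1-s_{vu}s_{vv'}-s_{v'u}s_{v'v}$. Apply the second identity whenever $u$ has two smaller neighbours $v,v'$. This lowers the sum of the larger endpoints of the factors and does not raise the degree. We end with forests in which every vertex has at most one smaller neighbour. One of them has $r$ edges and a nonzero coefficient. Contract its edges from the largest vertex downwards. At each stage the largest vertex of a tree is a leaf in all such forests, so this path annihilates the other monomials and is live.

\smallskip
(B) {\it Let a live path pass through $F$ and end at $T$. Split the vertices of $F$ that lie in one vertex of $T$ into two nonempty classes. The path can be changed after $F$ so that it is live, ends at $T$, and its next merge joins the two classes.}

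Use induction on the number of remaining merges. If the next merge does not join the classes, the split survives it, and by induction we may assume that the following merge joins them. If the two merges involve four vertices, interchange them. Otherwise apply (\ref{jacobi}): one of its other two terms gives a live path, and both begin by joining the classes.

\medskip
\noindent
{\it Step 2. Reduction by symmetry.} Call a law of the sample {\it admissible} if the observations are independent, each has a symmetric law, and each pair is concordant with probability $p$. The laws in (\ref{const}) and those in the conclusion of the theorem are admissible. Call two order functions equivalent if their expectations agree under all admissible laws. Let $r$ be the least degree of a function equivalent to $f$. If $r=0$ we are done, so suppose $r\ge1$.

Expand a representative of degree $r$ by (A). Each monomial is a product of independent factors, one for each component of its flat. The following changes preserve equivalence.
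\begin{itemize}
\item Delete the monomial if some component carries an odd number of signs.
\item Replace each two-label factor $\operatorname{sgn}(x_t-x_{t'})\operatorname{sgn}(y_t-y_{t'})$ by $2p-1$.
\item Average each other factor with its image under the exchange of $x$ and $y$.
\end{itemize}
Call the result $f$ again. It satisfies (\ref{const}), and by minimality it has degree $r$. So it has a live path, which ends at the flat $T$ of one of its monomials. Every component of $T$ is either a single label, or has at least three labels and takes an even number of merges. In particular $r=2k$.

An {\it exchange} interchanges the two sides in some components of $T$. It acts on the paths ending at $T$ and preserves the iterated jump of $f$. To see this, note that only the averaged monomials with the same components as $T$ contribute, and they are invariant under exchanges.

\medskip
\noindent
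{\it Step 3. Choice of the path.} Call the vertices of $T$ {\it blocks}. Using (B), we build the components of $T$ one after another. Each block is grown from one vertex, its {\it head} $u$, by merging it with singleton vertices $v=\{t\}$. The singleton is supplied by (B), applied to the head and the rest of the block. Write $\bar v$ for the current vertex on the other side that contains $t$. Let $K$ be the component to be built.

If $K$ is full, first grow its $x$-block from any label. Then grow its $y$-block from the label that was added last.

If $K$ is not full, some block $H_0$ meets two blocks of the other side. By (B), begin by merging in $H_0$ two labels $t_1,t_2$ that belong to different blocks of the other side. This {\it opens} $H_0$, with head $\{t_1,t_2\}$. Whenever a label $t$ enters a head (including $t_1,t_2$), open its other block with head $\{t\}$, unless that block has been opened already. Always grow the most recently opened unfinished block. Since $K$ is connected, all its blocks are finished in the end.

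In the second construction every merge satisfies
\begin{equation}\label{nontwin}
u\not\subset\bar v .
\end{equation}
For $H_0$ this holds at the first merge because $t_1\ne t_2$, and afterwards because the head contains $t_1$ and $t_2$. Any other block $H$ is opened by a label $t_0$ in the head of an earlier block $H'$. That head contains no other label of $H$, since otherwise $H$ would have been opened before. It does not change until $H$ is finished. So $t_0\in u$ and $t_0\notin\bar v$.

Group the merges into consecutive pairs, called {\it moves}. This gives a chain $\mathbf F=(F_0,F_1,\ldots,F_k=T)$, and each move stays within one component of $T$. The labels of $K$ touched so far always form one component, the {\it active} one. After the first merge in $K$, the head being grown lies in it. We record two properties.

\smallskip
(C) {\it A move either unites a vertex with two singletons, or consists of merges $(u,v)$, $(u',v')$ in different blocks. In the latter case both satisfy (\ref{nontwin}) in the flat before the move, and there $u'$ lies in the component of $u$ or of $v$.}

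\smallskip
(D) {\it The active component is full only after the last move in a full component $K$ of $T$. That move unites three vertices, and all of $K$ is active before it.}

\smallskip
For (C), note that (\ref{nontwin}) at the time of a merge implies (\ref{nontwin}) in the finer flat before the move. For full $K$, the only possible move in two blocks has $u=\bar v'=K\setminus\{t\}$ and $u'=\bar v=\{t\}$. Property (D) follows from $|K|\ge3$ when $K$ is full, and from the presence of $t_1,t_2$ otherwise.

\medskip
\noindent
{\it Step 4. A tensor identity.} Let $M_F$ be the matrix of $M$ in the coordinates of a flat $F$, and let $D_F=\det M_F$. Let $E_F$ refer to the centred normal law with precision matrix $M_F$. Conditioning this law on a coarser flat $F'$ gives $E_{F'}$.

Plackett's formula \cite{Plackett} states that a nonsingular centred normal vector $Z$ with correlations $r_{ab}$ satisfies
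$$
dP(Z>0)=\frac1{2\pi}\sum_{a<b}P(Z_l>0\mbox{ for }l\ne a,b\mid Z_a=Z_b=0)\;d\arcsin r_{ab}.
$$
Apply it to the consecutive differences in each pair of orderings, and sum. For an order function $g$ on $F$ we obtain, with differentials in $\lambda$,
\begin{equation}\label{schlafli}
d\,E_Fg=\frac2\pi\sum_{F'}\sum_\gamma E_{F'}(\partial_\gamma g)\,d\gamma .
\end{equation}
Here $F'$ runs over the flats obtained from $F$ by two merges. The $\gamma$ are the following angles in $L^2$.
\begin{itemize}
\item If $F'$ unites two disjoint pairs, $\gamma$ is the angle between $z_u-z_v$ and $z_{v'}-z_{u'}$, and $\partial_\gamma=\Delta_{u',v'}\Delta_{u,v}$.
\item If $F'$ unites $u,v,v'$, there are two terms. The angles are those of the triangle $z_u,z_v,z_{v'}$ at $z_v$ and at $z_{v'}$. Their operators are $\Delta_{u\cup v,v'}\Delta_{u,v}$ and $\Delta_{u\cup v',v}\Delta_{u,v'}$.
\end{itemize}
In the second case each of the six orderings contributes the angle at its middle vertex, and the angle at $z_u$ was eliminated because the angles sum to $\pi$. Hence $\sum_\gamma d\gamma\otimes\partial_\gamma$ does not depend on which vertex is called $u$.

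Each $\gamma$ is the angle between two differences $\ell,\ell'$ whose vanishing defines $F'$. By Jacobi's formula for complementary minors, their covariance matrix has determinant $D_{F'}/D_F$. Likewise $\Var\ell$ and $\Var\ell'$ are ratios of determinants of flats. With $c_\gamma=\cov(\ell,\ell')$ we have
\begin{equation}\label{angle}
\cot\gamma=c_\gamma\sqrt{D_F/D_{F'}},\qquad
e^{2i\gamma}=\frac{c_\gamma+i\sqrt{D_{F'}/D_F}}{c_\gamma-i\sqrt{D_{F'}/D_F}} .
\end{equation}

Let $\Omega$ be the real span of all the forms $d\gamma$. For any chain $\mathbf G=(G_0=F_0,G_1,\ldots,G_k)$ with two merges at each stage, put
$$
\Sigma(\mathbf G)=\sum_{\gamma_1,\ldots,\gamma_k}(\partial_{\gamma_k}\cdots\partial_{\gamma_1}f)\;d\gamma_1\otimes\cdots\otimes d\gamma_k\in\Omega^{\otimes k},
$$
where $\gamma_j$ runs over the angles of the pair $(G_{j-1},G_j)$. We claim that
\begin{equation}\label{symbol}
\sum_{\mathbf G}\Sigma(\mathbf G)=0 .
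\end{equation}

Remove the zeros of all $D_F$ from $\mathbb C^n$. Let $\mathcal Y$ be a connected finite cover of the remainder on which all $\sqrt{D_F}$ are single-valued. The numerator and denominator of $e^{2i\gamma}$ in (\ref{angle}) have product $\Var\ell\,\Var\ell'$. So $e^{2i\gamma}$ is holomorphic without zeros on $\mathcal Y$, and $d\gamma$ is holomorphic with periods in $\pi\mathbb Z$. By (\ref{schlafli}) and induction on the degree, every $E_Fg$ continues analytically to the universal cover of $\mathcal Y$.

For a loop $\omega$ in $\mathcal Y$, let $\nabla_\omega$ be continuation along $\omega$ minus the identity. If $g$ has degree at most $2k$, then
\begin{equation}\label{monodromy}
\nabla_{\omega_1}\cdots\nabla_{\omega_k}E_Fg=\Big(\frac2\pi\Big)^k\sum(\partial_{\gamma_k}\cdots\partial_{\gamma_1}g)\prod_{j=1}^k\int_{\omega_j}d\gamma_j ,
\end{equation}
where the sum is over the chains starting at $F$ and their angles. This is trivial for $k=0$. For the induction, apply $\nabla_{\omega_2}\cdots\nabla_{\omega_k}$ to (\ref{schlafli}). The coefficients on the right become constants, and integration along $\omega_1$ gives (\ref{monodromy}). For $F=F_0$ and $g=f$, the left side vanishes by (\ref{const}).

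Thus (\ref{symbol}) follows if periods separate the elements of $\Omega$. Suppose that a real combination of the $d\gamma$ has no periods. Expanding its coefficients in a basis over $\mathbb Q$ reduces the question to an integer combination. The corresponding product of powers of the $e^{2i\gamma}$ is an algebraic function with a single-valued logarithm on $\mathcal Y$. Such a function is constant: otherwise it has a zero on some compactified algebraic curve, and its logarithm branches there. This proves (\ref{symbol}).

\medskip
\noindent
{\it Step 5. Isolating the chosen chain.} By (\ref{angle}), $d\gamma$ is $\sqrt{D_FD_{F'}}$ times a rational form. Square roots of rational functions that are distinct modulo squares are linearly independent over $\mathbb C(\lambda)$. So $\Omega$ is a direct sum indexed by classes modulo squares. Consequently (\ref{symbol}) still holds when the sum is restricted to the chains for which every $D_{G_j}D_{F_j}$ is a square. We show that these are exactly the exchanges of $\mathbf F$. The exchanges certainly qualify, since they have the same determinants.

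Let $O(F)$ be the family of sets that are vertices of $F$ on exactly one side. These are precisely the vertices of the components that are not full. We have
\begin{equation}\label{odd}
D_FD_G\mbox{ is a square}\ \Longrightarrow\ O(F)=O(G).
\end{equation}
Indeed, put $\lambda(u)=\sum_{t\in u}\lambda_t$. The matrix $M_F$ lies between $1-\rho$ and $1+\rho$ times $\operatorname{diag}(\lambda(u))$. Take $\lambda_t=\varepsilon$ on a set $I$ of labels and $\lambda_t=1$ elsewhere. The order of $D_F$ at $\varepsilon=0$ is the number of vertices contained in $I$. For every $I$ this number has the same parity for $F$ and $G$, and induction on $|I|$ gives (\ref{odd}).

Now let $O(G_j)=O(F_j)$ for all $j$. Suppose, after replacing $\mathbf F$ by an exchange of it, that $G_i=F_i$ for $i<j$. Let $K_1$ be the active component of $F_j$.

If $K_1$ is full, then by (D) it is a component of $F_{j-1}$ with four vertices. Its labels lie in no set of $O(G_j)$, so it is contained in a full component of $G_j$. This takes both merges, and $G_j=F_j$.

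If $K_1$ is not full, all its vertices are also vertices of $G_j$. Each label of $K_1$ lies in two of them, and these must be on opposite sides. By connectedness, $G_j$ agrees on $K_1$ with $F_j$, possibly with the sides interchanged. This again takes both merges, so the two flats agree outside $K_1$. Suppose that the sides are interchanged.
\begin{itemize}
\item If move $j$ starts a new component of $T$, exchange that component in $\mathbf F$. The earlier flats are unaffected, and now $G_j=F_j$.
\item Otherwise let $K_0\subset K_1$ be the active component of $F_{j-1}$. Both $F_j$ and $G_j$ are coarser than $F_{j-1}$, so each vertex of $K_0$ lies in an $x$-vertex and in a $y$-vertex of $F_j$. By connectedness the same is true of the whole set $K_0$. In $F_{j-1}$ it has an even number of vertices, at least four by (D). Both merges are therefore spent on it, and $K_1=K_0$ is full. This is a contradiction.
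\end{itemize}
By induction $\mathbf G$ is an exchange of $\mathbf F$. Exchanges preserve the angles and, by Step 2, the iterated jumps. All the remaining terms of (\ref{symbol}) are thus equal, and
\begin{equation}\label{zero}
\Sigma(\mathbf F)=0 .
\end{equation}

\medskip
\noindent
{\it Step 6. The angles of each move vary freely.} We show that the one or two forms $d\gamma$ of each move of $\mathbf F$ are linearly independent. Then (\ref{zero}) forces all coefficients in $\Sigma(\mathbf F)$ to vanish. One of them is the jump along our live path, and this contradiction proves the theorem.

Let $F$ be the flat before the move, and let $C=M_F^{-1}$. The diagonal entries of $M_F$ are $\lambda(a)$, and the entries for vertices on opposite sides are $-\rho\lambda(a\cap b)$. The Neumann series shows that $C_{ab}\ge0$, with strict inequality exactly when $a,b$ lie in one component. For $a\ne b$, the entry $C_{ab}$ is $\rho$ times a weighted average of $C_{a'b}$ over the neighbours $a'$ of $a$. Hence
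\begin{equation}\label{maxprinciple}
0\le C_{ab}\le\rho\,C_{bb}\qquad(a\ne b),
\end{equation}
and the upper bound is attained exactly when $b$ is the only neighbour of $a$. Also, $\lambda(a)C_{aa}$ lies between $(1+\rho)^{-1}$ and $(1-\rho)^{-1}$. For a singleton $v=\{t\}$, the variable $z_v-\rho z_{\bar v}$ has variance $1/\lambda_t$ and is independent of all $z_a$ with $a\ne v$.

Suppose first that the move unites $u$, $v=\{t\}$ and $v'=\{t'\}$. Let $\lambda_t\to0$. Then $\Var z_v\to\infty$, the other entries of the covariance matrix of $(z_u,z_v,z_{v'})$ stay bounded by (\ref{maxprinciple}), and $\Var(z_u-z_{v'})\ge1/\lambda_{t'}$. So the angles at $(z_v,z_{v'})$ tend to $(0,\pi/2)$. Similarly they tend to $(\pi/2,0)$ as $\lambda_{t'}\to0$. A linear relation between their differentials would therefore force the angle at $z_u$ to equal $\pi/2$ identically. But when $\lambda_t,\lambda_{t'}\to\infty$, the variables $z_v,z_{v'}$ tend to zero and $z_u$ does not. The angle at $z_u$ then tends to zero, so no relation exists.

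Suppose next that the move consists of $(u,v)$ and $(u',v')$ as in (C), with $v=\{t\}$. Let $\ell$ be a fixed linear form that does not involve $z_v$. Since $\partial M/\partial\lambda_t=(z_v-\rho z_{\bar v})^2+(1-\rho^2)z_{\bar v}^2$, differentiating the inverse matrix gives
$$
\frac{\partial}{\partial\lambda_t}\cov(z_u-z_v,\ell)=-(1-\rho^2)\,(C_{u\bar v}-\rho\,C_{\bar v\bar v})\,\cov(z_{\bar v},\ell).
$$
The middle factor is negative by (\ref{nontwin}) and (\ref{maxprinciple}). Also $\cov(z_v,\ell)=\rho\cov(z_{\bar v},\ell)$. So if $z_u-z_v$ is uncorrelated with $\ell$ for all $\lambda$, then so are $z_v$ and $z_u$ separately. The same holds for the pair $(u',v')$.

If $\gamma\equiv\pi/2$, apply this first to $(u,v)$ with $\ell=z_{u'}-z_{v'}$, and then to $(u',v')$ with $\ell=z_u$ and $\ell=z_v$. We get $C_{uu'}=C_{vu'}=0$, which contradicts (C).

If $\gamma$ is any other constant, then (\ref{angle}) and (\ref{odd}) show that $O(F)$ is unchanged by the move. By (D) the active component after the move is not full, so all its vertices would already be vertices of $F$. This is impossible, since $F$ has two more vertices on these labels. Hence $d\gamma\ne0$. $\Box$

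\section{Optimality of the procedures $\delta^K$ and $\delta^V$}\label{optimality}

\begin{teo}\label{kendall}
Let $p_0\ne1/2$. The procedure $\delta^K$ belongs to $\mathcal R_n$ and is $w$-unbiased on all of $\mathcal P$. For every $\varepsilon>0$, uniformly over $P\in\mathcal E$ with all $\sigma_{i,j}\ge\varepsilon$,
$$
Risk(P,\delta^K)=\inf_{\delta\in\mathcal R_n}Risk(P,\delta)+o(1)=L_n(P;\sigma)+o(1).
$$
\end{teo}

\noindent
{\bf Proof.} By Proposition \ref{hedge}, it suffices to bound each term of (\ref{risk}) from below. Let $\varphi$ be an edge test of a procedure in $\mathcal R_n$. For a fixed law of the scale, its power under a normal scale mixture is continuous in $\rho$. By (\ref{unbiased}) it equals $\alpha$ at the threshold. By Theorem \ref{rigid}, $E\varphi=\alpha$ under every symmetric law with $p=p_0$.

Take any sequence of such tests and of laws $P_n$ as in the theorem. Since $\varphi$ depends on ranks, we may replace $P_n$ by the symmetric law of $(Y_i,Y_j)$. Pass to a subsequence along which $\sigma_n\to\sigma$ and $\sqrt n(p_n-p_0)\to h$. If $h$ is infinite, the corresponding term of $L_n$ tends to zero and there is nothing to prove.

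If $h$ is finite, consider the law with density $1+\eta(\psi_n-p_n)$ with respect to $P_n$, for $|\eta|<1$. It is symmetric, because $\psi_n$ is invariant under both reflections. Its probability of concordance is $p_n+\eta\sigma_n^2/2+O(\eta^2)$. This equals $p_0$ for some $\eta_n$ with $\sqrt n\,\eta_n\to-2h/\sigma^2$, and under the resulting law $E\varphi=\alpha$.

The log-likelihood ratio of the two samples is a sum of uniformly small terms. It is asymptotically normal with variance $\lim n\eta_n^2\sigma_n^2/4=h^2/\sigma^2$. By the Neyman--Pearson lemma, $E_{P_n}\varphi\le\Phi(h/\sigma-z)+o(1)$ when $p_n>p_0$, and $E_{P_n}\varphi\ge\Phi(h/\sigma-z)-o(1)$ when $p_n\le p_0$. These are the required bounds. $\Box$

\begin{teo}\label{free}
(a) Let $n$ be arbitrary, and let a test have power $\beta(p^{i,j})$ on $\mathcal E$. Then there are $f_1,f_2:\{0,\ldots,n\}\to[0,1]$ such that, for $0<p<1$,
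$$
\beta(p)=Ef_1\big(\mathrm{Bin}(n,\sqrt p\,)\big)=Ef_2\big(\mathrm{Bin}(n,\sqrt{1-p}\,)\big).
$$
(b) Let $0<p_0<1$. The procedure $\delta^V$ belongs to $\mathcal D_n$. On all of $\mathcal P$ it is $w$-unbiased, and its risk depends only on the weights $p^{i,j}$. Uniformly over $P\in\mathcal E$,
$$
Risk(P,\delta^V)=\inf_{\delta\in\mathcal D_n}Risk(P,\delta)+o(1)=L_n\big(P;\sqrt{V(p_0)}\big)+o(1).
$$
\end{teo}

\noindent
{\bf Proof.} First we replace the test $\varphi$ in (a) by a rank test. For an integer $N\times n$ matrix $A$, put $\bar\varphi(A)=E\varphi(A+\Xi)$, where the entries of $\Xi$ are independent and uniform on $[0,1)$. A set of $Nn$ positive integers and $N$ rankings determine a matrix $A$: row $l$ receives the $l$-th run of $n$ consecutive elements of the set, arranged by the $l$-th ranking. Colour the set by the values $\bar\varphi(A)$ for all choices of rankings, rounded to precision $\varepsilon$. By Ramsey's theorem there is an infinite set $I$ whose $Nn$-element subsets all have one colour. On these subsets $\bar\varphi$ is within $\varepsilon$ of a rank test $f_\varepsilon$.

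Cut $[-L,L)$ into cells of length $1/L$. Choose strictly increasing functions $g_l$ that map the cells affinely onto intervals $[h,h+1)$ with $h\in I$, the intervals for stock $l$ lying below those for stock $l+1$. Let $Y$ be a normal scale mixture. As $L\to\infty$, its density is approximated in $L^1$ by its averages over products of cells. With probability tending to one, the observations of each stock fall in distinct cells. The law of $(g_l(Y_l))$ belongs to $\mathcal E$, so we obtain $|Ef_\varepsilon-\beta(p^{i,j})|\le\varepsilon$. A limit point of $f_\varepsilon$ as $\varepsilon\to0$ is a rank test with power $\beta(p^{i,j})$ under all normal scale mixtures.

Second, we remove the other stocks. Keep the law of $(Y_i,Y_j)$ fixed, and let the correlation of every other coordinate with $Y_i$ tend to 1. With probability tending to one, their ranks coincide with those of $Y_i$. This gives a bivariate rank test $f$ with power $\beta(p)$ under all bivariate normal scale mixtures. In particular $\beta$ is continuous.

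By Theorem \ref{rigid} and (\ref{clique}), $E_{P_\theta}f=\beta(\theta^2)$ when $\theta^2\ne1/2$. By continuity this also holds when $\theta^2=1/2$. Conditioning $f$ on the number of inner points gives $f_1$, and the reflected family gives $f_2$. This proves (a).

Third, we prove (b). Proposition \ref{estimator} gives the assertions about $\delta^V$, so only the lower bound remains. An edge test of $\delta\in\mathcal D_n$ has $\beta(p_0)=\alpha$. Let $p_0\ge1/2$ and $\theta_0=\sqrt{p_0}$. By (a) and the Neyman--Pearson lemma, both error probabilities of the test are at least those of the randomized one-sided binomial test of $\theta\le\theta_0$ of size $\alpha$, evaluated at $\theta=\sqrt p$.

The power of that binomial test is monotone in $p$. At $p=p_0+h/\sqrt n$ it tends to $\Phi(h/s-z)$, where
$$
s^2=4\theta_0^3(1-\theta_0)=V(p_0).
$$
By monotonicity the convergence is uniform. For $p_0<1/2$ use $\theta=\sqrt{1-p}$ and the opposite tail. Summing over the edges proves (b). $\Box$

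\section{Comparison with the sign procedure}\label{comparison}

Each procedure in the table has risk $L_n(P;s)+o(1)$ on $\mathcal E$ for a constant $s$. The entries are $s^2/(p_0(1-p_0))$. This is the asymptotic number of observations needed for each observation used by the sign procedure of \cite{KKP}.

\begin{center}
\begin{tabular}{lccc}
\hline
Threshold $p_0$ & $1/2$ & $2/3$ & $3/4$\\
\hline
Sign procedure, centres known & 1 & 1 & 1\\
Optimal procedure $\delta^V$ in $\mathcal D_n$ & 1.657 & 1.798 & 1.856\\
Signs of differences of disjoint pairs & 2 & 2 & 2\\
\hline
\end{tabular}
\end{center}

Splitting the sample into pairs is thus asymptotically suboptimal at every threshold. Most of its loss, however, cannot be avoided in $\mathcal D_n$.

The loss is caused by exactness. Under a normal scale mixture, the proportion of sign coincidences about the sample medians has asymptotic variance $p(1-p)/n$ \cite{Blomqvist}, as if the centres were known. By Theorem \ref{free}, no correction of that statistic can make its power distribution-free on $\mathcal E$ and keep this efficiency.

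For $p_0\neq1/2$ even exact unbiasedness has a cost. Let the scale of a normal mixture be uniform on $\{A,A^2,\ldots,A^L\}$, and let first $A$ and then $L$ tend to infinity. In the limit, two observations are concordant exactly when the one with the larger scale has coordinates of equal sign. So $\psi(X)-p$ tends in law to the product of a uniform variable on $[0,1]$ and an independent centred Bernoulli$(p)$ variable. Hence $\sigma^2\to\frac43p(1-p)$. By Theorem \ref{kendall}, for such mixtures every procedure in $\mathcal R_n$ needs about a third more observations than the asymptotically valid median test.

\section{Concluding remarks}\label{conclusions}

At a nonzero correlation, a bivariate rank test whose size is exactly constant over normal scale mixtures has the same size at all symmetric laws with the same Kendall's tau. This determines the asymptotically least risk of market graph identification in the classes $\mathcal R_n$ (for $p_0\ne1/2$ and nondegenerate Kendall statistics) and $\mathcal D_n$. In both cases the optimum is reached by a procedure whose exactness does not need ellipticity.

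The results have limits. The optimal procedures are randomized and are tuned by a diagonal argument, so we give no rate of convergence and make no claim about their power in moderate samples. Theorem \ref{kendall} does not cover $p_0=1/2$, or edge tests that use the ranks of other stocks. Theorem \ref{free} uses the fact that the margins are unknown, and it does not restrict procedures that rely on the returns themselves being elliptical.

\end{document}
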